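# The Price of Foresight: Buying Information on Every Sequence of Contexts and Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with paid observations and seek regret that is near-optimal on each individual sequence of contexts and prices. The benchmark is the minimax regret of a clairvoyant learner, who knows this sequence in advance but not the losses. For any class of $N$ policies, we give an explicit algorithm that is always within a factor $O(\ln N/\ln\ln N)$ of this benchmark, and we prove that this ratio is optimal. We then show that the phenomenon does not depend on the feedback model. Advice, prices, decisions and feedback may all change adversarially over $T$ rounds. If the losses are sign-symmetric, one learner matches the clairvoyant on every sequence up to a factor $O(\ln NT)$ and an additive term of the same order. Under realizability, in contrast, foresight can be worth a factor $\Omega(\sqrt T)$.

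## 1. Introduction

A contextual bandit learner sees a context, chooses an action, and competes with a class $\Pi$ of $N$ policies. When feedback comes from a human rating or an inspection, the learner must also decide what to buy. Gong and Zhang (2026), extending Seldin et al. (2014), study this problem with a price $c_t(a)$ for observing action $a$ in round $t$. They obtain regret

$$O\Big((\ln N)^{1/3}\Big(\sum_t\sqrt{\textstyle\sum_a c_t(a)}\Big)^{2/3}+\sqrt{T\ln N}\Big),$$

which is near-optimal for uniform prices and the worst policy class and contexts. Behind this bound lie two questions that they pose: when is an observation worth its price, and how many should be bought?

A worst-case rate answers these questions only for the worst contexts. Suppose that prices equal one and each policy departs from a default policy in a single round. Following the default and buying nothing gives regret at most one, while their algorithm spends $\Omega(T^{2/3})$.

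A full answer should be optimal for the contexts and prices that actually arrive, which we call the *schedule*. The obstacle is that the value of an observation depends on the future. An isolated disagreement between two policies is not worth resolving, while a long series of disagreements is. The learner cannot tell which it faces, and an observation it declines is lost. We determine how much this ignorance costs.

**Contributions.** Let $\mathfrak R^*(s)$ be the minimax regret when the schedule $s$ is known in advance.

1. **The optimal ratio for paid observations.** Algorithm 1 has regret $O(\ln N/\ln\ln N)\cdot\mathfrak R^*(s)$ on every schedule (Theorem 2.1). The ratio does not depend on the horizon, the number of actions or the prices. It cannot be improved, even with two actions and unit prices (Theorem 2.2).

2. **Arbitrary feedback.** Theorem 3.1 gives regret $O(\ln NT)(1+\mathfrak R^*(s))$ for every sequence of priced partial-monitoring games with sign-symmetric losses. It assumes nothing about the feedback. This theorem bounds regret against each fixed policy, and its learner is not computationally efficient.

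3. **A separation.** Under realizability, the ratio can be $\Omega(\sqrt T)$ with only two candidate models (Proposition 4.1).

### 1.1. Related work

**Paid observations.** The model descends from label-efficient prediction (Cesa-Bianchi et al., 2005). Purchase probabilities proportional to $1/\sqrt{\text{price}}$ appear in Seldin et al. (2014) and Abernethy et al. (2015). Tucker et al. (2023) and Baudry et al. (2025) study linear models, and the latter adapt to stochastic losses. These works do not compete with the minimax regret of each schedule.

**Advice and graph feedback.** The worst-case rate for bandits with expert advice is known (Chase et al., 2025). Sharper bounds sum a per-round measure of disagreement among the experts (McMahan & Streeter, 2009; Eldowa et al., 2024; Cesa-Bianchi et al., 2024). In the example above they can still be of order $\sqrt T$. Alon et al. (2015) give upper bounds for changing feedback graphs. Kocák and Carpentier (2023) determine the regret of each fixed graph with self-loops up to logarithms. Theorem 3.1 covers every sequence of advice and graphs revealed before the learner acts.

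**Transductive learning.** Online learning with a known instance sequence has been studied by Ben-David et al. (1997) and Hanneke et al. (2023). Their comparisons concern worst-case sequences under full information. Ours holds sequence by sequence under partial information.

**Information and regret.** We use the regret–information trade-off of Russo and Van Roy (2018), with minimax duality as in Bubeck et al. (2015) and Lattimore and Szepesvári (2019). The closest general result is that of Foster et al. (2022), who relate upper and lower bounds for a fixed adversarial game through a one-round coefficient. The new step here, Lemma 3.2, turns a difficult online run into a lower bound for the particular sequence of games that occurred.

**Load balancing.** Exponential load penalties come from online routing (Awerbuch et al., 1993; Aspnes et al., 1997). Our lower bound uses nested sets in the spirit of Azar et al. (1995). The learning step is Prod (Cesa-Bianchi et al., 2007), applied to losses relative to a baseline as in Even-Dar et al. (2008).

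## 2. Paid Observations

### 2.1. Adversarial Setting

There is a finite action set $\mathcal A$ and a class $\Pi$ of $N\ge2$ policies $\pi:\mathcal X\to\mathcal A$. In round $t$, an adversary who sees the whole past chooses a context $x_t$, prices $c_t(a)\ge0$ and losses $\ell_t\in[0,1]^{\mathcal A}$. The learner sees $(x_t,c_t)$, chooses an action $a_t$ and a set $O_t\subseteq\mathcal A$, and observes $\ell_t$ on $O_t$ only. Its regret against $\pi$ is

$$\mathrm{Reg}(\pi)=\sum_{t=1}^T\Big[\ell_t(a_t)-\ell_t(\pi(x_t))+\sum_{a\in O_t}c_t(a)\Big].$$

The schedule is $s=(x_t,c_t)_{t\le T}$. Its *clairvoyant regret* is

$$\mathfrak R^*(s)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_{\pi\in\Pi}\ \mathbb E\,\mathrm{Reg}(\pi),\tag{1}$$

where $s$ is fixed and known to the learner, and the adversary chooses only the losses. Throughout, $C$ denotes a universal constant.

### 2.2. Algorithm Design

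Fix any reference policy $\pi_0\in\Pi$. Let $E_t(\pi)=\{\pi(x_t),\pi_0(x_t)\}$ if these two actions differ, and $E_t(\pi)=\emptyset$ otherwise. These are the losses needed to compare $\pi$ with $\pi_0$.

For a target regret $\rho$, define the *load* of an observation probability $p$ by

$$\lambda_\rho(p)=\min\{1,1/(\rho p)\},\qquad\lambda_\rho(0)=1.$$

An ignored loss creates bias at most one. A sampled loss creates variance $1/p$, charged at rate $1/\rho$. A plan $(p_t(a))$ with entries in $[0,1]$ is *$\rho$-feasible* if

$$\sum_{t,a}c_t(a)p_t(a)\le\rho\quad\text{and}\quad\sum_t\sum_{a\in E_t(\pi)}\lambda_\rho(p_t(a))\le\rho\ \text{ for all }\pi.\tag{2}$$

Feasibility is preserved when $\rho$ grows. Let $\Psi(s)$ be the infimum of the values $\rho>0$ that admit a feasible plan. Algorithm 1 solves (2) approximately online, with parameters

$$\beta=\max\{1,\tfrac14\ln\ln N\},\qquad\kappa=3+(\ln N)/\beta.$$

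---

**Algorithm 1** Load-Balanced Purchasing

Begin with $\rho=1$. At the start of each epoch, set $S(\pi)=0$ and $w(\pi)=1$ for all $\pi$. In round $t$:

1. **Plan.** For each action $a$ in turn, compute
$$W_t(a)=\frac1N\sum_{\pi:\,a\in E_t(\pi)}e^{\beta S(\pi)/\rho}.$$
Let $p_t(a)$ be the smallest minimizer of $c_t(a)p+W_t(a)\lambda_\rho(p)$ over $[0,1]$. Add $\lambda_\rho(p_t(a))$ to $S(\pi)$ for each $\pi$ with $a\in E_t(\pi)$.

2. **Test.** With $\tau$ ranging over the current epoch, including round $t$, check that
$$\frac1N\sum_\pi e^{\beta S(\pi)/\rho}\le e^{3\beta},\qquad\sum_{\tau,a}c_\tau(a)p_\tau(a)\le2e^{3\beta}\rho,\qquad\max_\pi\sum_\tau|E_\tau(\pi)|\le\rho^2.$$
If a test fails, double $\rho$, start a new epoch at round $t$, and return to step 1.

3. **Play.** If $\rho<\beta$, play $\pi_0(x_t)$, buy nothing and skip step 4. Otherwise follow a policy drawn from $q_t\propto w$, and buy each $a$ with probability $\tilde p_t(a)=\min\{1,\beta p_t(a)\}$.

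4. **Update.** Let $\hat\ell_t(a)=\ell_t(a)\mathbb I\{a\in O_t\}/\tilde p_t(a)$, taken as zero if $p_t(a)=0$. Let $n_t(\pi)$ count the actions in $E_t(\pi)$ with $p_t(a)=0$. Multiply $w(\pi)$ by $1-\eta g_t(\pi)$, where $\eta=\beta/(4\rho)$ and
$$g_t(\pi)=\hat\ell_t(\pi(x_t))-\hat\ell_t(\pi_0(x_t))+n_t(\pi).$$

---

The minimizer in step 1 is either zero or $\min\{1,\sqrt{W_t(a)/(\rho c_t(a))}\}$. This resembles the square-root rule of Gong and Zhang, with two changes. The weight measures how poorly the affected policies have been monitored so far, and sufficiently expensive losses are ignored. Each round and each restart takes $O(N+|\mathcal A|)$ time.

### 2.3. Regret Upper Bound

The first lemma extracts a feasible plan from any good clairvoyant learner. The second shows that the algorithm keeps up with that plan.

**Lemma 2.1.** For every schedule, $\Psi(s)\le32\,\mathfrak R^*(s)$.

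**Lemma 2.2.** If $s$ admits a $\rho$-feasible plan, no test fails in the epoch with parameter $\rho$.

**Theorem 2.1.** Against every adversary, Algorithm 1 satisfies

$$\mathbb E\max_{\pi\in\Pi}\mathrm{Reg}(\pi)\le C\kappa\,\mathbb E\,\Psi(s)\le32C\kappa\,\mathbb E\,\mathfrak R^*(s),$$

where $s$ is the realized schedule and $\kappa=O(\ln N/\ln\ln N)$ as $N\to\infty$.

In particular, the program (2) determines the clairvoyant regret of every schedule up to a factor $O(\kappa)$.

### 2.4. Regret Lower Bound

**Theorem 2.2.** For every integer $k\ge2$ there is a class of $N=k^{3k}$ policies over two actions with the following property. For every learner there are a fixed schedule $s$ with unit prices and length $T=k^7$, fixed losses, and a policy $\pi$ such that

$$\mathfrak R^*(s)\le5k^3\qquad\text{and}\qquad\mathbb E\,\mathrm{Reg}(\pi)\ge k^4/5.$$

Since $k\ge\ln N/(3\ln\ln N)$, the optimal ratio is $\Theta(\ln N/\ln\ln N)$.

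## 3. Arbitrary Feedback

Algorithm 1 relies on buying each loss separately. We now remove all structure from the feedback.

### 3.1. General Setting

Index the policies by $[N]$. A *stage* $G$ consists of:

- finite sets of decisions $D$ and outcomes $Y$;
- prices $c(d)\ge0$ and losses $\ell(d,y)\in[0,1]$;
- feedback distributions $\phi(\cdot\mid d,y)$ on a finite set;
- a recommended decision $x(j)\in D$ of price zero for each policy $j$.

We write $\ell(j,y)=\ell(x(j),y)$ and extend $\ell$ and $\phi$ linearly to signed measures on $Y$. Stages come from a known finite family. Our bounds depend neither on the size of this family nor on $|D|$ or $|Y|$.

In round $t$, the adversary sees the whole past and chooses a stage $G_t$ and an outcome $y_t$. The learner sees $G_t$, chooses $d_t$, and observes $o_t\sim\phi_t(\cdot\mid d_t,y_t)$. Its regret is

$$\mathrm{Reg}(j)=\sum_t\big[c_t(d_t)+\ell_t(d_t,y_t)-\ell_t(j,y_t)\big].$$

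The schedule is $s=(G_1,\dots,G_T)$, and $\mathfrak R^*(s)$ is defined by (1).

**Assumption 3.1** (Sign symmetry). Each stage has a map $y\mapsto\bar y$ on $Y$ such that $\ell(d,y)+\ell(d,\bar y)$ does not depend on $d$.

The assumption holds, for example, when $Y=\{0,1\}^{\mathcal A}$ and each decision plays an action or a mixture of actions. The feedback may then be a bandit observation, a graph neighborhood, a priced bundle, a noisy comparison, or any other function of the losses. It also holds for linear losses over a symmetric set of outcomes.

The assumption lets the adversary *idle*, by choosing between some $y$ and $\bar y$ with a fair coin. An idle round has nonnegative expected regret against every policy.

**Lemma 3.1.** If $s'$ is a subsequence of $s$, then $\mathfrak R^*(s')\le\mathfrak R^*(s)$.

### 3.2. Algorithm Design

Suppose first that $\mathfrak R^*(s)\le R$ for a known $R\ge1$. By minimax duality, it suffices to respond to a known randomized adversary with a hidden comparator $J\in[N]$.

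Given what the learner has seen before its $t$-th decision, let $\mu_t$ be the law of $J$, let $\nu_t$ be the law of $y_t$, and let $\nu_{t,j}$ be the law of $y_t$ given also $J=j$. Thus $\nu_t=\sum_j\mu_t(j)\nu_{t,j}$. Set $\nu_{t,j}=\nu_t$ when $\mu_t(j)=0$. Define

$$\begin{aligned}
b_t(d)&=c_t(d)+\ell_t(d,\nu_t)-\min_{d'}\{c_t(d')+\ell_t(d',\nu_t)\},&\Delta_t(j)&=b_t(x_t(j))\in[0,1],\\
U_t&=\sum_j\mu_t(j)\,\ell_t(j,\nu_t-\nu_{t,j})\le1,&h_t(d,j)&=\mathrm{KL}\big(\phi_t(\cdot\mid d,\nu_{t,j})\,\|\,\phi_t(\cdot\mid d,\nu_t)\big).
\end{aligned}$$

Here $b_t$ and $\Delta_t$ are gaps visible to the learner, and $U_t$ is the comparator's hidden advantage. The conditional expected regret of decision $d$ is

$$r_t(d)=b_t(d)+U_t-\langle\mu_t,\Delta_t\rangle.$$

For parameters $\gamma$ and $\epsilon$, the learner classifies rounds recursively as easy or hard. It values information about policy $j$ at

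$$v_t(j)=R+\epsilon\sum_{\text{hard }\tau<t}\Delta_\tau(j).$$

Round $t$ is *easy* if some decision satisfies

$$r_t(d)\le\gamma\sum_j\mu_t(j)v_t(j)h_t(d,j),\tag{3}$$

and the learner then takes such a decision. Otherwise the round is *hard*, and the learner takes a decision with $b_t(d)=0$. In a hard round (3) fails for every decision, so $\langle\mu_t,\Delta_t\rangle\le U_t$ and

$$\gamma\sum_j\mu_t(j)v_t(j)h_t(d,j)\le b_t(d)+U_t\qquad\text{for all }d.\tag{4}$$

### 3.3. Regret Upper Bound

Easy rounds are paid for by information about $J$. To control the hard rounds, we replay them against the clairvoyant learner for their own schedule. The following statement is deterministic.

**Lemma 3.2** (Replay). Let $\gamma\ge128$ and $0<\epsilon\le16/\gamma$. Fix stages with $\mathfrak R^*(G_1,\dots,G_n)\le R$, together with data $(\mu_t,\nu_{t,j})_{t\le n}$. Suppose that:

- inequality (4) holds for all $t\le n$, with $v_t(j)=R+\epsilon\sum_{\tau<t}\Delta_\tau(j)$;
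- some policy $i$ has $v_{n+1}(i)\le2R$;
- the numbers $M_t(j)\ge\mu_t(j)$ are positive and nonincreasing in $t$.

Then

$$\sum_{t=1}^nU_t\le20\Big(\frac{32R}{\gamma\epsilon}+\sum_{j=1}^NQ_j\Big),\qquad Q_j=RM_1(j)+\epsilon\sum_{t=1}^nM_t(j)\Delta_t(j).$$

We apply the lemma with $M_t(j)$ essentially the largest future posterior probability of $j$. By the maximal inequality for martingales, these numbers have expected total $O(\ln NT)$, however the posterior moves.

**Theorem 3.1.** Under Assumption 3.1, for every $T$ there is a learner such that, against every adversary,

$$\max_{j\in[N]}\mathbb E\,\mathrm{Reg}(j)\le C\ln(eNT)\,\big(1+\mathbb E\,\mathfrak R^*(s)\big).$$

The instance of Theorem 2.2 fits this setting with $Y=\{0,\frac12,1\}^2$ and $\ln T=O(\ln N)$. Hence, as a function of $NT$, the ratio is optimal up to a factor $\ln\ln(NT)$.

**Remark 3.1.** When feedback consists of individual losses in $[0,1]$, the learner can replace each observed loss by a Bernoulli draw with that mean, which reduces the problem to binary outcomes. Theorem 3.1 therefore applies to ordinary bandits with expert advice and to changing feedback graphs, with no observability condition.

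## 4. Stochastic Setting with Paid Observations

Suppose now that $\mathbb E[\ell_t(a)\mid x_t]=f^*(x_t,a)$ for a fixed unknown $f^*$ in a known class $\mathcal F$, and that $\Pi$ consists of the greedy policies of $\mathcal F$. Let $\mathfrak R^*_{\mathcal F}(s)$ be the clairvoyant regret under this promise.

**Proposition 4.1.** There is a class with $|\mathcal F|=2$ such that, for every $T\ge2$, every learner has expected regret at least $(\sqrt T/8)\max\{1,\mathfrak R^*_{\mathcal F}(s)\}$ for some fixed schedule $s$ and some $f^*\in\mathcal F$.

Under realizability, an early purchase remains useful forever, so its value depends on future demand. An unrestricted adversary can idle while such purchases are made.

## 5. Conclusion

With adversarial losses, knowing future contexts and prices is worth a factor $\Theta(\ln N/\ln\ln N)$ in the worst case. Knowing future feedback structures as well is worth at most a logarithmic factor. It remains open whether the $\ln T$ in Theorem 3.1 is necessary, which other feedback models admit efficient algorithms, and what the optimal ratio is under a hard budget of free observations.

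## A. Proofs for Section 2

### A.1. Proof of Lemma 2.1

Let $\rho>32\mathfrak R^*(s)$, and take a learner for $s$ with worst-case regret $R<\rho/32$. Let $\mathbb P_0$ be the law of its decisions and observations when all losses are independent Bernoulli$(1/2)$ variables. Put $p_t(a)=\mathbb P_0(a\in O_t)$. The expected regret in this environment is the expected payment, so $\sum_{t,a}c_t(a)p_t(a)\le R\le\rho$.

Fix an ordered pair of policies $(\pi,\pi')$, and let $F$ be the set of rounds where they disagree. Write $p_t=p_t(\pi(x_t))$. We claim that

$$\Lambda:=\sum_{t\in F}\lambda_\rho(p_t)\le\rho/2.$$

Applying the claim to $(\pi,\pi_0)$ and $(\pi_0,\pi)$ gives (2).

Suppose that $\Lambda>\rho/2$, and set $\theta_t=\rho\lambda_\rho(p_t)/(8\Lambda)\le1/4$ for $t\in F$. Then $\sum_t\theta_t=\rho/8$ and $p_t\theta_t\le1/(8\Lambda)$, so $\sum_tp_t\theta_t^2\le1/32$.

Define $\mathbb P_\pm$ by changing the mean of $\ell_t(\pi(x_t))$ to $1/2\pm\theta_t$ for $t\in F$. The chain rule gives

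$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)=-\frac12\sum_{t\in F}p_t\ln(1-4\theta_t^2)\le4\sum_{t\in F}p_t\theta_t^2\le\frac18.$$

By Pinsker's inequality and the triangle inequality, $\mathbb P_+$ and $\mathbb P_-$ are within total variation distance $1/2$.

Let $X=\sum_{t\in F}\theta_t\mathbb I\{a_t=\pi(x_t)\}\in[0,\rho/8]$. Under $\mathbb P_+$, the expected regret against $\pi'$ is at least $\mathbb E_+X$. Under $\mathbb P_-$, the expected regret against $\pi$ is at least $\rho/8-\mathbb E_-X$. Adding these gives $2R\ge\rho/8-\rho/16$, contradicting $R<\rho/32$. ∎

### A.2. Proof of Lemma 2.2

Let $p^*$ be $\rho$-feasible. Since $\rho\ge1$, every load is at least $1/\rho$. Thus (2) implies the third test.

For a pair $(t,a)$, abbreviate $c=c_t(a)$ and $W=W_t(a)$. Write $p,p^*$ for the two probabilities and $\lambda,\lambda^*$ for their loads. Step 1 ensures

$$cp+W\lambda\le cp^*+W\lambda^*.\tag{5}$$

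Let $S^*(\pi)\le\rho$ be the load that $p^*$ puts on $\pi$ through the pairs still to be processed. Define

$$\Phi=\frac1N\sum_\pi\exp\big(\beta(S(\pi)+S^*(\pi))/\rho\big).$$

At the start of the epoch, $\Phi\le e^\beta$. Processing $(t,a)$ multiplies the terms with $a\in E_t(\pi)$ by $e^x$, where $x=\beta(\lambda-\lambda^*)/\rho\le\beta$. These terms sum to at most $e^\beta W$. If $x\le0$, then $\Phi$ does not increase. If $x>0$, then by $e^x-1\le xe^\beta$ and (5), the increase is at most

$$e^{2\beta}(\beta/\rho)W(\lambda-\lambda^*)\le e^{2\beta}(\beta/\rho)cp^*.$$

Hence $\Phi\le e^\beta+\beta e^{2\beta}\le e^{3\beta}$ throughout, which gives the first test.

Finally, (5) gives $cp\le cp^*+W\lambda^*$. Since $S$ only increases, summing over the processed pairs yields

$$\sum cp\le\rho+\rho\cdot\frac1N\sum_\pi e^{\beta S(\pi)/\rho}\le2e^{3\beta}\rho.\qquad∎$$

### A.3. Proof of Theorem 2.1

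Fix an epoch and condition on the history at its start. Sums below run over the rounds played in this epoch. Whether round $t$ is among them is decided before the learner randomizes in that round. Let $\mathbb E_t$ average over this randomization.

If $\rho<\beta$, the third test bounds the regret of the epoch by $\rho^2\le\beta\rho$. Assume now that $\rho\ge\beta$.

The first test gives $S(\pi)\le\kappa\rho$ for all $\pi$. A nonzero $p_t(a)$ exceeds $1/\rho$, since otherwise zero would also be a minimizer. Hence $|g_t(\pi)|\le2\rho/\beta$ and $\eta|g_t(\pi)|\le1/2$.

Let $\zeta_t(\pi)=\ell_t(\pi(x_t))-\ell_t(\pi_0(x_t))$. Each ignored loss changes this difference by at most one, so

$$\zeta_t(\pi)\le\mathbb E_tg_t(\pi)\le\zeta_t(\pi)+2n_t(\pi),\qquad\sum_tn_t(\pi)\le\kappa\rho.$$

Each action $a\in E_t(\pi)$ contributes to $g_t(\pi)$ a term with second moment at most $1+\rho\lambda_\rho(p_t(a))/\beta$. There are at most two such terms, so the first and third tests give

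$$\sum_t\mathbb E_tg_t(\pi)^2\le2\rho^2(1+\kappa/\beta).$$

In round $t$ the total weight is multiplied by $1-\eta\langle q_t,g_t\rangle$. Comparing the final total with $w(\pi)$ gives

$$\eta\sum_t\langle q_t,g_t\rangle\le\ln N-\sum_t\ln(1-\eta g_t(\pi)).$$

Define

$$Z(\pi)=\prod_t\frac{\exp\big(-\eta\mathbb E_tg_t(\pi)-2\eta^2\mathbb E_tg_t(\pi)^2\big)}{1-\eta g_t(\pi)}.$$

Since $(1-x)^{-1}\le1+x+2x^2$ for $x\le1/2$, the partial products form a supermartingale. Therefore $\mathbb EZ(\pi)\le1$ and $\mathbb E\max_\pi\ln Z(\pi)\le\ln N$. Combining the displays gives, for all $\pi$ at once,

$$\sum_t\big(\langle q_t,g_t\rangle-\zeta_t(\pi)\big)\le\frac{\ln N+\max_{\pi'}\ln Z(\pi')}{\eta}+(3\kappa+\beta)\rho.$$

Moreover, $\mathbb E_t[\ell_t(a_t)-\ell_t(\pi_0(x_t))]=\langle q_t,\zeta_t\rangle\le\mathbb E_t\langle q_t,g_t\rangle$. By the second test, the expected payment is at most $2\beta e^{3\beta}\rho$. The expected regret of the epoch against its best policy in hindsight is thus at most

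$$(11\kappa+\beta+2\beta e^{3\beta})\rho=O(\kappa\rho),$$

because $e^{3\beta}=\max\{e^3,(\ln N)^{3/4}\}$.

The epoch with $\rho=1$ contains no disagreement, by the third test. It buys nothing and has zero regret. By Lemma 2.2, a later epoch is reached only if $\rho/2\le\Psi(s)$. The parameters of these epochs therefore sum to at most $4\Psi(s)$. Summing over epochs and applying Lemma 2.1 completes the proof. ∎

### A.4. Proof of Theorem 2.2

Let $n=k^3$ and $\mathcal A=\{0,1\}$. Contexts are nonempty words over $[n]$ of length at most $k$. For $J\in[n]^k$, policy $\pi_J$ plays 1 exactly on the prefixes of $J$.

The schedule $s(J)$ has $k$ phases, each made of $n$ blocks of $n$ rounds. Block $m$ of phase $i$ has context $(J_1,\dots,J_{i-1},m)$. Call this block *special* if $m=J_i$.

*The clairvoyant learner.* Outside the special blocks, it plays 0 and buys nothing. Each policy plays 1 in at most one such block, so these blocks contribute regret at most $n$.

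In each special block, it runs exponential weights over the two actions with learning rate $k^{-2}$. It buys both losses with probability $1/k$ and uses importance weighting. The standard bound gives regret at most $k^2\ln2+n/(2k)+2n/k\le4k^2$ per block, including payments. Hence $\mathfrak R^*(s(J))\le5n$.

*The online learner.* Draw $J$ uniformly. Action 0 always has loss $1/2$. Action 1 has loss 0 in special blocks and loss 1 elsewhere. Then $\pi_J$ is optimal in every round.

Fix the learner's coins and $J_1,\dots,J_{i-1}$. Consider the fictitious run of phase $i$ in which action 1 always has loss 1. Call a block *touched* if the learner buys anything or plays 1 during it, and let $m$ be the number of touched blocks.

The real run agrees with the fictitious one before block $J_i$, and also during that block if it is untouched. An untouched special block costs $n/2$. Each touched block before the special one costs at least $1/2$. Averaging over $J_i$, the regret of the phase is at least

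$$\frac{n-m}{n}\cdot\frac n2+\frac1{2n}\binom m2\ge\frac{n-1}4,$$

since the left side decreases in $m$ on $[0,n]$. The total is at least $k(n-1)/4\ge k^4/5$, and some fixed $J$ attains at least this average. ∎

## B. Proofs for Section 3

### B.1. Proof of Lemma 3.1

To play $s'$, run a learner for $s$ and simulate an idle adversary in the missing rounds. Those rounds have nonnegative expected regret, so removing them cannot increase the total. ∎

### B.2. Proof of Lemma 3.2

Fix a learner for $(G_1,\dots,G_n)$ with worst-case regret at most $R$. One exists because the game is finite. We build $N+1$ adversaries and add up the learner's guarantees against them.

**Step 1: A reference environment.** Let $\bar\nu_t$ be the image of $\nu_t$ under $y\mapsto\bar y$, and put

$$\nu_t^0=\tfrac{1+\epsilon}2\nu_t+\tfrac{1-\epsilon}2\bar\nu_t,\qquad\theta_{t,j}=\tfrac12(\nu_{t,j}-\nu_t).$$

Note that $\sum_j\mu_t(j)\theta_{t,j}=0$. By symmetry and $c_t\ge0$, the regret of decision $d$ against policy $k$ under $\nu_t^0$ is at least $\epsilon(b_t(d)-\Delta_t(k))$.

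Let $\mathbb E_0$ refer to the run with independent outcomes $y_t\sim\nu_t^0$. Define

$$\xi_{t,j}=\frac{\phi_t(o_t\mid d_t,\theta_{t,j})}{\phi_t(o_t\mid d_t,\nu_t^0)},\qquad\chi(x)=(1+x)\ln(1+x)-x.$$

The measures $\nu_t^0+\theta_{t,j}$ and $\nu_t^0$ are equal-weight mixtures of $\nu_{t,j}$ and $\nu_t$, respectively, with one common distribution. The first is absolutely continuous with respect to the second. Conditionally on the past and $d_t$, joint convexity of KL divergence therefore gives

$$\xi_{t,j}\ge-1,\qquad\mathbb E_0\xi_{t,j}=0,\qquad\mathbb E_0\chi(\xi_{t,j})\le\tfrac12h_t(d_t,j).\tag{6}$$

**Step 2: Accounts.** An *account* consists of balances $m_t\ge0$, with $m_1>0$, and stakes $a_t(j)\ge0$. Both are determined by the decisions and feedback before round $t$, and they must satisfy

$$\sum_ja_t(j)\le m_t,\qquad m_{t+1}\le m_t+X_t,\qquad\text{where }X_t=\sum_ja_t(j)\xi_{t,j}.$$

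We claim that every account and every policy $k$ satisfy

$$Rm_1\ge\mathbb E_0\sum_t\Big[\epsilon m_t\big(b_t(d_t)-\Delta_t(k)\big)+\sum_ja_t(j)\big(\ell_t(d_t,\theta_{t,j})-\ell_t(k,\theta_{t,j})\big)\Big].\tag{7}$$

To prove this, consider an adversary that starts active. While active, it draws $y_t$ from the distribution $\nu_t^0+\sum_j(a_t(j)/m_t)\theta_{t,j}$. After the round it stays active with probability $m_{t+1}/(m_t+X_t)$. Otherwise it idles forever.

The likelihood ratio of the feedback in an active round is $(m_t+X_t)/m_t$. By induction, the probability of a history of decisions and feedback, jointly with being active in round $t$, equals its reference probability times $m_t/m_1$. The learner's expected regret against $k$ is at most $R$, and idle rounds contribute nonnegatively. This proves (7).

**Step 3: The accounts we use.** For $k\in[N]$, account $k$ has comparator $k$. Account 0 has comparator $i$, and we set

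$$\Delta_t(0)=\Delta_t(i),\qquad v_t(0)=v_t(i),\qquad M_t(0)=16/(\gamma\epsilon)\ge1.$$

Define $Q_0$ by the formula for $Q_j$. Then $Q_0=M_1(0)v_{n+1}(i)\le32R/(\gamma\epsilon)$. Put $Q=\sum_{k=0}^NQ_k$, and define

$$u_t(j)=\mu_t(j)\big[\ell_t(i,\theta_{t,j})-\ell_t(j,\theta_{t,j})\big]_+,\qquad u_t(0)=\sum_{j=1}^Nu_t(j),\qquad\Gamma=\sum_tu_t(0).$$

Without the positive parts, $u_t(0)$ would equal $U_t/2$. Thus $U_t\le2u_t(0)$, and it suffices to prove $\Gamma\le10Q$.

Each account has a level $z_t(k)\in[0,1]$, with $z_1(k)=1$. Account $j\ge1$ stakes only on direction $j$, and account 0 supplies the remainder:

$$a_t^j(j)=z_t(0)z_t(j)\mu_t(j)\mathbb I\{u_t(j)>0\},\qquad a_t^0(j)=z_t(0)\mu_t(j)-a_t^j(j).$$

The stakes of account $k$ total at most $M_t(k)z_t(k)$. Let $X_t(k)=\sum_ja_t^k(j)\xi_{t,j}$ be its winnings.

The learner may drive a level to zero by gathering information. We therefore refill the levels from a reserve, in installments $\delta_t(k)=u_t(k)/(8v_t(k))$. Suppressing $k$, define

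$$z_t'=z_t+\frac{X_t}{M_t}\ge0,\qquad z_{t+1}=\min\Big\{1,\,z_t'+\frac{\delta_{t+1}}{M_{t+1}}\Big\},\qquad m_t=M_tz_t+\sum_{\tau>t}\delta_\tau.$$

These are valid accounts, since $M_{t+1}z_{t+1}\le M_tz_t'+\delta_{t+1}$ implies $m_{t+1}\le m_t+X_t$.

**Step 4: Summing the guarantees.** For account $k$,

$$Rm_1+\epsilon\sum_tm_t\Delta_t(k)\le Q_k+\sum_t\delta_t(k)v_t(k)=Q_k+\frac18\sum_tu_t(k).$$

These bounds sum over $k$ to $Q+\Gamma/4$.

Now add the inequalities (7). The total stake on direction $j$ is $z_t(0)\mu_t(j)$, so the terms $\ell_t(d_t,\theta_{t,j})$ cancel. For the same reason, the comparator terms of round $t$ sum to

$$\sum_ja_t^j(j)\big(\ell_t(i,\theta_{t,j})-\ell_t(j,\theta_{t,j})\big)=z_t(0)\sum_{j=1}^Nz_t(j)u_t(j)\ge u_t(0)-\sum_{k=0}^N(1-z_t(k))u_t(k).$$

Define

$$B=\mathbb E_0\sum_tz_t(0)b_t(d_t),\qquad F=\mathbb E_0\sum_t\sum_{k=0}^N(1-z_t(k))u_t(k).$$

Keeping the nonnegative terms $\epsilon m_tb_t(d_t)$ only for account 0, we obtain

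$$Q+\frac\Gamma4\ge\frac{16}\gamma B+\Gamma-F.\tag{8}$$

**Step 5: Bounding $F$.** Let $\psi(z)=(1-z)_+^2$ for $z\ge0$. This function is convex and at most one. Its derivative is 2-Lipschitz and takes values in $[-2,0]$. Thus, for $z\in[0,1]$ and $x\ge-z$,

$$\psi(z+x)-\psi(z)-\psi'(z)x\le\min\{x^2,2|x|\}\le4\chi(x).$$

The last step uses the standard bound $\chi(x)\ge x^2/(2+2x/3)$ for $x\ge-1$.

Fix an account $k$. The coefficients $a_t^k(j)/M_t$ sum to at most one, and $\chi$ is convex with $\chi(0)=0$. By (6), conditionally on the past and $d_t$,

$$\mathbb E_0\psi(z_t')\le\psi(z_t)+\frac2{M_t}\sum_ja_t^k(j)h_t(d_t,j).\tag{9}$$

Convexity of $\psi$ also gives

$$\psi(z_{t+1})+2(1-z_{t+1})\delta_{t+1}/M_{t+1}\le\psi(z_t').$$

Multiply by $v_{t+1}M_{t+1}$, which is at most $v_tM_t+\epsilon M_t\Delta_t$. This yields

$$v_{t+1}M_{t+1}\psi(z_{t+1})+\tfrac14(1-z_{t+1})u_{t+1}\le v_tM_t\psi(z_t')+\epsilon M_t\Delta_t.$$

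Take expectations, apply (9), and telescope over $t<n$ from $z_1=1$. Summing over the accounts gives

$$\frac F4\le Q+2\,\mathbb E_0\sum_{t,k,j}v_t(k)a_t^k(j)h_t(d_t,j).$$

Only accounts $0$ and $j$ stake on direction $j$, and $v_t(0)\le2R\le2v_t(j)$. Hence, by (4),

$$\frac F4\le Q+4\,\mathbb E_0\sum_tz_t(0)\sum_j\mu_t(j)v_t(j)h_t(d_t,j)\le Q+\frac4\gamma(B+2\Gamma).$$

Substituting into (8) cancels $B$ and leaves $5Q\ge(3/4-32/\gamma)\Gamma\ge\Gamma/2$. ∎

### B.3. Proof of Theorem 3.1

**Step 1: A known bound.** Fix $R\ge1$. Consider the game in which the adversary secretly chooses a comparator at the start, plays at most $T$ rounds, may stop before any round, and must keep $\mathfrak R^*(G_1,\dots,G_t)\le R$. The payoff is the regret against the comparator. This finite zero-sum game has a value $V\in[0,T]$.

Put

$$L=\ln(eNT),\qquad\Theta=200RL,\qquad\epsilon=\frac R{8\Theta}=\frac1{1600L},\qquad\gamma=2^{14}.$$

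Then $\epsilon\le16/\gamma$. We show that $V=O(RL)$.

Fix an optimal mixed strategy of the adversary, with comparator $J$. Respond with the rule of Section 3.2 until the game ends or the sum of $U_t$ over hard rounds reaches $\Theta$. Call this period the first phase, and call it *complete* if the sum reaches $\Theta$. After a complete phase, start afresh with an optimal learner for the same game. By Lemma 3.1, the remaining conditional expected regret is at most $V$.

Let $H$ be the set of hard rounds in the first phase. Since $U_t\le1$,

$$\sum_{t\in H}\langle\mu_t,\Delta_t\rangle\le\sum_{t\in H}U_t\le2\Theta.\tag{10}$$

Let $\mathcal H_t$ be the learner's information before its $t$-th decision, including the new stage or the announcement that the game has stopped. Freeze it once the first phase is over. Then $\mu_t(j)=\mathbb P(J=j\mid\mathcal H_t)$ is a martingale, and the event $t\in H$ is determined by $\mathcal H_t$.

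**Step 2: Regret of the first phase.** In a hard round $r_t(d_t)\le U_t$, so hard rounds contribute at most $2\Theta$. By (3), easy rounds contribute at most $\gamma\,\mathbb E\sum_tv_t(J)h_t(d_t,J)$. Here and below, sums are restricted to the first phase.

Given $\mathcal H_t$ and $J=j$, the expected increment of $\ln\mu_t(j)$ is the KL divergence between the laws of the new data with and without conditioning on $J=j$. By data processing, it is at least $h_t(d_t,j)$. Since $\ln\mu_t(j)\le0$,

$$\mathbb E\Big[\sum_{t\ge\tau}h_t(d_t,J)\,\Big|\,\mathcal H_\tau,J\Big]\le\ln\frac1{\mu_\tau(J)}.$$

Expand $v_t$, and use (10) together with $\mu\ln(1/\mu)\le\mu\ln(NT)+1/(NT)$. This gives

$$\begin{aligned}
\mathbb E\sum_tv_t(J)h_t(d_t,J)&\le R\ln N+\epsilon\,\mathbb E\sum_{\tau\in H}\sum_j\Delta_\tau(j)\mu_\tau(j)\ln\frac1{\mu_\tau(j)}\\
&\le R\ln N+\epsilon\big(2\Theta\ln(NT)+1\big)\le\tfrac54RL.
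\end{aligned}$$

The first phase therefore has expected regret at most $(400+\frac54\gamma)RL$.

**Step 3: The phase is complete with probability at most $1/2$.** Define

$$M_t(j)=\max\Big\{\frac1{NT},\ \max_{\tau\ge t}\mu_\tau(j)\Big\}.$$

The maximal inequality for nonnegative martingales gives

$$\mathbb E[M_t(j)\mid\mathcal H_t]\le\frac1{NT}+\int_{1/(NT)}^1\frac{\mu_t(j)}x\,dx=\frac1{NT}+\mu_t(j)\ln(NT).$$

Consider the nonnegative random variables

$$A_1=\sum_{t\in H}\Delta_t(J),\qquad A_2=R\sum_jM_1(j)+\epsilon\sum_{t\in H}\sum_jM_t(j)\Delta_t(j).$$

By (10), $\mathbb EA_1\le2\Theta$ and $\mathbb EA_2\le RL+\epsilon(1+2\Theta\ln(NT))\le\frac54RL$. By Markov's inequality, with probability at least $1/2$ we have both $A_1\le8\Theta$ and $A_2\le5RL$.

Fix any such realization and apply Lemma 3.2 to its hard rounds, with $i=J$. Their schedule has clairvoyant regret at most $R$ by Lemma 3.1, they satisfy (4), and $R+\epsilon A_1\le2R$. Since $\sum_jQ_j\le A_2$,

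$$\sum_{t\in H}U_t\le\frac{640R}{\gamma\epsilon}+100RL=\frac5{16}\Theta+\frac12\Theta<\Theta.$$

Thus the phase is not complete on this realization. Combining the three steps,

$$V\le(400+\tfrac54\gamma)RL+V/2,$$

so $V=O(RL)$.

**Step 4: An unknown bound.** After seeing $G_t$, let $R_t$ be the smallest number in $\{1,2,4,\dots\}$ that is at least $\mathfrak R^*(G_1,\dots,G_t)$. By Lemma 3.1, $R_t$ is nondecreasing. In the first round, and whenever $R_t$ changes, start a fresh optimal learner for the game with $R=R_t$.

Conditionally on the history at the start of such an epoch, the adversary is admissible for that game, again by Lemma 3.1. Announcing a stage that raises $R_t$ counts as stopping. The epoch therefore has conditional expected regret $O(RL)$ against each fixed policy. The values of $R$ used sum to at most $1+4\mathfrak R^*(s)$. Taking expectations proves the theorem. ∎

## C. Proof of Proposition 4.1

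Take actions $\{0,1\}$ and two contexts, *live* and *void*. For $\sigma\in\{0,1\}$, let $f_\sigma(\text{live},a)=\mathbb I\{a\ne\sigma\}$ and $f_\sigma(\text{void},a)=0$. Losses equal their means.

Round 1 is live, with price $\sqrt T$ for each action. All later prices are $T$. In schedule $s_1$ all later rounds are void, and in $s_2$ all are live. Buying nothing shows that $\mathfrak R^*_{\mathcal F}(s_1)\le1$. Buying once in round 1 shows that $\mathfrak R^*_{\mathcal F}(s_2)\le1+\sqrt T\le2\sqrt T$.

Let $q$ be the probability that the online learner buys in round 1. If $q\ge1/2$, its regret on $s_1$ is at least $\sqrt T/2$.

Otherwise use $s_2$ with $\sigma$ uniform. Once the learner's coins are fixed, the time of its first purchase does not depend on $\sigma$. If it does not buy in round 1, it either pays $T$ later or never buys and incurs expected regret $T/2$. Its expected regret is therefore at least $T/4$ for some $\sigma$. Both cases give the stated bound. ∎
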